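\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{statement}[theorem]{Statement}

\newcommand{\tr}{\operatorname{\mathsf{trace}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UH}{\mathbb{H}}

\title{The sharp lower bound in a polynomial positivity question of Collins, Dykema, and Torres-Ayala}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For arbitrary Hermitian matrices $A$ and $B$ and even integers $2\le r\le m/2$, we prove that the coefficient of $t^r$ in $\tr((A+tB)^m)$ is at least $\binom{m/2}{r/2}\||A|^{(m-r)/r}B\|_r^r$, with equality exactly when $A$ and $B$ anticommute.
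\end{abstract}

\section{Introduction}

This paper concerns a question raised by Collins, Dykema, and Torres-Ayala in~\cite{Collins}:
\begin{conjecture}\label{conj:CDTA}
Let $m\ge r$ be even. For Hermitian matrices $A$ and $B$ of equal size, $t^r$ has a non-negative coefficient in $\tr((A+tB)^m)$.
\end{conjecture}
Their motivation was the conjecture of Bessis, Moussa, and Villani~\cite{BMV}, which Lieb and Seiringer~\cite{LiebSeiringer} had put into the following form:
\begin{statement}\label{statement:BMV}
For positive semidefinite matrices $A$ and $B$ of equal size, every coefficient of $\tr((A+tB)^m)$ is non-negative.
\end{statement}
Stahl~\cite{Stahl} established Statement~\ref{statement:BMV} (see also~\cite{Eremenko}). Conjecture~\ref{conj:CDTA} was first approached through sums of squares. Certificates in non-commuting variables are given in~\cite{Collins} for $r=2$, and for $r=4$ with $m\equiv2\pmod 4$; the same paper shows that none exists for $(m,r)=(8,4)$. Kim, Miller, and Zinnel~\cite{KMZ} used the entries of real symmetric matrices as commuting variables to treat $(4,2)$, and $(8,4)$ for small diagonal $A$. Green and Kim~\cite{GreenKim} treated $(6,2)$ in this way. The full conjecture is now a consequence of Hein\"avaara's tracial joint spectral measures~\cite{Heinavaara}.

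A sum of squares tells us more than a sign. For the pair $(6,2)$, Lemma~3.2 of~\cite{Collins} expresses the coefficient as
\[
3\|A^2B\|_2^2+3\|A(AB+BA)\|_2^2 .
\]
We can read off an explicit lower bound, its best constant, and the matrices attaining it. Theorem~\ref{theorem:main} supplies the same three pieces of information for all even $m$ and $r$.

\begin{theorem}\label{theorem:main}
Let $A$ and $B$ be $n\times n$ Hermitian matrices, and let $m$ and $r$ be even with $2\le r\le m/2$. Then
\begin{equation}\label{eq:main}
[t^r]\tr((A+tB)^m)\ \ge\ \binom{m/2}{r/2}\,\bigl\||A|^{(m-r)/r}B\bigr\|_r^r ,
\end{equation}
and equality holds if and only if $AB+BA=0$.
\end{theorem}

The range $m/2<r<m$ is covered by exchanging $A$ with $B$ and $r$ with $m-r$. Suppose that $r$ divides $m$, as in every case considered in~\cite{GreenKim,KMZ}, and put $d=m/r-1$. Then the right side of \eqref{eq:main} is $\binom{m/2}{r/2}\|Y\|_2^2$, where $Y$ is the word with $r/2$ factors alternating between $A^dB$ and $BA^d$. For real symmetric matrices this is a sum of $n^2$ squares of polynomials in the entries. For example,
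\[
[t^4]\tr((A+tB)^8)\ge 6\|AB^2A\|_2^2,\qquad [t^6]\tr((A+tB)^{12})\ge 20\|AB^2A^2B\|_2^2 .
\]
The theorem also bounds the coefficient in terms of singular values alone.

\begin{corollary}\label{cor:singular}
Let $\alpha_1\ge\dots\ge\alpha_n$ and $\beta_1\ge\dots\ge\beta_n$ be the singular values of the Hermitian matrices $A$ and $B$. For even $m$ and $r$ with $2\le r\le m-2$,
\[
\binom{m/2}{r/2}\sum_{i=1}^n\alpha_i^{m-r}\beta_{n+1-i}^r\ \le\ [t^r]\tr((A+tB)^m)\ \le\ \binom mr\sum_{i=1}^n\alpha_i^{m-r}\beta_i^r .
\]
If the singular values in both lists occur in equal pairs, then each bound is attained by real symmetric matrices with these singular values.
\end{corollary}

Since $(A+tB)^2=A^2+t(AB+BA)+t^2B^2$, we are led to quadratic pencils. Our argument changes the last coefficient of this pencil while keeping the first two, so it has to be carried out for three unrelated matrices.

\begin{theorem}\label{theorem:pencil}
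Let $P$ and $Q$ be positive semidefinite and let $J$ be Hermitian, all of size $n$. For integers $j\ge1$ and $M\ge 2j$,
\begin{equation}\label{eq:pencil}
[t^{2j}]\tr\bigl((P+tJ+t^2Q)^M\bigr)\ \ge\ \binom Mj\tr\bigl((P^{(M-j)/j}Q)^j\bigr),
\end{equation}
and equality forces $PJ=0$. If $P$ is positive definite, then \eqref{eq:pencil} holds for all real $M\ge2j$.
\end{theorem}

Two earlier lower bounds are close to these. Dinh, Le, and Vuong~\cite{DinhLeVuong} compare $A+tB$ with the commuting pencil obtained by pinching $B$ along the eigenspaces of $A$. This pinching is zero when $A$ is invertible and anticommutes with $B$, so the comparison does not see the pairs that are extremal for \eqref{eq:main}. H\"agele~\cite{Hagele} formulated \eqref{eq:pencil} with $J=0$ as a refinement of Statement~\ref{statement:BMV}, and proved it for $j\le2$, for $n\le2$, and in two further cases with $n=3$. The evenly spaced word on the right of \eqref{eq:pencil} is taken from his work. The indefinite problem does not reduce to $J=0$: Proposition~\ref{prop:example} shows that deleting $t(AB+BA)$ from $(A+tB)^2$ can increase the coefficient by an unbounded factor.

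Several ideas in the proof have known sources. Holomorphic functions built from the roots of a determinant that lie in one half-plane are used in~\cite{DinhLeVuong,PRT}. Lemma~\ref{lemma:sumrule} is modeled on the Killip--Simon sum rule for Jacobi matrices~\cite{KillipSimon}. Passing from such an identity to a sharp inequality by discarding terms of known sign follows the work of Laptev and Weidl~\cite{LaptevWeidl} on Lieb--Thirring inequalities. Integrating over a threshold to reach higher powers is the device of Aizenman and Lieb~\cite{AizenmanLieb}; Kumar and Meka~\cite{KumarMeka} combine it with truncation to bound $\tr((A+B)^m)$ from above. We do not assume Conjecture~\ref{conj:CDTA} or Statement~\ref{statement:BMV}.

Section~\ref{section:defs} collects the functions we need. In Section~\ref{section:relevance} we express the left side of \eqref{eq:pencil} as a moment of a non-negative function $\xi$. In Section~\ref{section:monotone} we show that an auxiliary scalar function $f$ is non-increasing. In Section~\ref{section:bound} a sum rule links $\xi$ to $f$, and we deduce the theorems by truncating $Q$.

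\subsection{Notation}

We write $[t^r]$ for the Taylor coefficient of $t^r$ at $t=0$. For a matrix $X$, we put $|X|=(X^*X)^{1/2}$ and $\|X\|_r^r=\tr(|X|^r)$. The open upper half-plane is $\UH$. Logarithms, arguments, and powers are principal unless we say otherwise. Binomial coefficients with real entries are defined by the Gamma function.

\section{Definitions of relevant functions}\label{section:defs}

Until Section~\ref{section:proofs}, we fix a real number $N\ge2$, positive \emph{definite} matrices $P$ and $Q$, and a Hermitian matrix $J$. Eventually $N$ will be $M/j$. Put
\[
H(t)=P+tJ+t^2Q,\qquad c_r=\frac1r\,[t^r]\tr\bigl(H(t)^{Nr/2}\bigr)\quad(r\ge1).
\]
The numbers $c_r$ are real. For real $t$, let $\eta_1(t)\le\dots\le\eta_n(t)$ be the eigenvalues of $H(t)$, and for $t\neq0$ put $h_a(t)=|t|^{-2/N}\eta_a(t)$. Each $h_a$ is continuous on $\R\setminus\{0\}$, and
\begin{equation}\label{eq:growth}
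h_a(t)\asymp|t|^{-2/N}\quad(t\to0),\qquad h_a(t)\asymp|t|^{2-2/N}\quad(t\to\pm\infty).
\end{equation}
In particular $h_a$ is bounded below, although it may take negative values.

\subsection{Definition of $L$}

For $w\in\UH$ and $t\in\UH\cup\R$, let
\[
\Phi_w(t)=\det\bigl(H(t)-(t/w)^{2/N}I\bigr).
\]
The quotient $t/w$ is never a negative real number, so $\Phi_w$ is continuous on $\UH\cup\R$ and holomorphic on $\UH$. By Lemma~\ref{lemma:zeros} below it has exactly $n$ zeros $t_1,\dots,t_n$ in $\UH$, counted with multiplicity. We define
\[
L(w)=\log t_1+\dots+\log t_n .
\]

\subsection{Definitions of $G$, $\xi$, and $K$}

For $x\in\C\setminus[0,\infty)$, let $w$ be the square root of $x$ in $\UH$, and put
\[
G(x)=\frac12\Bigl(L(w)+\overline{L(-\overline w)}\Bigr)-\frac n2\log(-x)-\frac N2\log\det P .
\]
For $u>0$, let $\xi(u)=\frac1\pi\im G(u+i0)$ be the non-tangential boundary value from $\UH$. Lemma~\ref{lemma:moments} shows that $\xi$ exists almost everywhere, is bounded and non-negative, and vanishes near $0$. With $\varphi(s)=s/(1+s)^N$, we define
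\[
\Xi(v)=\int_0^v\xi(u)\,\frac{du}u,\qquad K(\tau)=\int_0^\infty\Xi\bigl(\varphi(s)/\tau\bigr)\,\frac{ds}{s^2}\quad(\tau>0).
\]

\subsection{Definition of $U$}

For $x\in\C\setminus[0,\infty)$, put $z_\pm(x)=e^{\pm i\pi/N}(-x)^{-1/N}$. Because $N\geq2$, the point $z_+(x)$ lies above the real axis and $z_-(x)$ lies below it. For real $h$, define
\[
E_h(x)=\frac{\log(h-z_-(x))-\log(h-z_+(x))}{2\pi i},\qquad
U(x)=\frac12\int_\R\sum_{a=1}^nE_{h_a(t)}(x)\,\frac{dt}{|t|}.
\]
As $h\to+\infty$ we have $E_h(x)=O(1/h)$, locally uniformly in $x$. By \eqref{eq:growth}, the integral converges and $U$ is holomorphic on $\C\setminus[0,\infty)$.

\subsection{Definitions of $\Lambda$ and $f$}\label{section:defLambda}

Let $z(s)=(1+s)s^{-1/N}$, where here $\arg s$ is taken in $[0,2\pi]$, so that $z$ has different values on the two edges of the positive axis. Let
\begin{equation}\label{eq:kappa}
\kappa(s)=\frac{\varphi'(s)}{s\,\varphi(s)}=-\frac{Nz'(s)}{s\,z(s)}=\frac1{s^2}-\frac Ns+\frac N{1+s}.
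\end{equation}
Note that $\kappa(s)=O(|s|^{-2})$ at infinity. Fix $0<\delta<1/(N+1)$, and let $\mathcal S$ be the semicircle from $-\delta$ to $\delta$ through $\UH$. For $s=\delta e^{i\psi}$, the derivative of $\arg\varphi(s)$ with respect to $\psi$ is $1-N\re\frac s{1+s}>0$. Thus $\arg\varphi(s)$ increases from $0$ to $\pi$ as $\psi$ does, and $\varphi$ maps the interior of $\mathcal S$ into $\UH$. For a holomorphic function $E$ on $\UH$, we set
\[
\Lambda(E)=\im\int_{\mathcal S}E(\varphi(s))\,\kappa(s)\,ds+\int_\delta^\infty\im E(\varphi(s)+i0)\,\kappa(s)\,ds
\]
whenever the integrals converge absolutely. Finally, we define
\[
f(h)=\Lambda(E_h)\qquad(h\in\R).
\]
The function $f$ depends only on $N$ and $\delta$. For $s$ on $\mathcal S$ or on the upper edge of $[\delta,\infty)$, with boundary values from $\UH$ understood, we have
\begin{equation}\label{eq:zpm}
z_-(\varphi(s))=z(s),\qquad z_+(\varphi(s))=e^{2\pi i/N}z(s)=\overline{z(\overline s)}.
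\end{equation}

\subsection{Examples for $n=1$ and $N=2$}

For $H(t)=1+qt^2$, solving a quadratic equation gives
\[
G(x)=\log\frac{1-\sqrt{1-4qx}}{2qx}=\sum_{j\ge1}\frac1{2j}\binom{2j}j(qx)^j .
\]
So $\xi(u)=\frac1\pi\arccos\frac1{2\sqrt{qu}}$ for $u>\frac1{4q}$, and $\xi(u)=0$ otherwise. For $N=2$, formula \eqref{eq:Fprime} below gives $f'(h)=-\sqrt{4-h^2}$ on $(-2,2)$ and $f'(h)=0$ for $|h|>2$. This is the weight in the Killip--Simon sum rule.

\section{Proof of relevance to \eqref{eq:pencil}}\label{section:relevance}

\begin{lemma}\label{lemma:zeros}
For each $w\in\UH$, the function $\Phi_w$ has no real zeros and exactly $n$ zeros in $\UH$. The function $L$ is holomorphic on $\UH$, and $0<\im L<n\pi$.
\end{lemma}
\begin{proof}
Since $2/N\le1$, the number $(t/w)^{2/N}$ lies in the open lower half-plane for $t>0$ and in $\UH$ for $t<0$. Also $\eta_a(0)>0$. Hence $\eta_a(t)-(t/w)^{2/N}$ avoids $(-\infty,0]$ for every real $t$, and
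\begin{equation}\label{eq:ell}
\ell_w(t)=\sum_{a=1}^n\log\bigl(\eta_a(t)-(t/w)^{2/N}\bigr)
\end{equation}
is a continuous logarithm of $\Phi_w$ on $\R$. As $t\to\pm\infty$ we have $\eta_a(t)\asymp t^2$, so $\im\ell_w(t)\to0$. Moreover,
\begin{equation}\label{eq:infinity}
\Phi_w(t)=t^{2n}(\det Q)\bigl(1+O(1/|t|)\bigr)\qquad(|t|\to\infty),
\end{equation}
locally uniformly in $w$. On the boundary of a large half-disc, the change in the argument of $\Phi_w$ therefore tends to $0$ along the diameter and to $2n\pi$ along the arc. So there are $n$ zeros.

Locally uniformly in $w$, the zeros stay away from $\R$ and from infinity. Thus $L(w)$ is locally the integral of $\frac1{2\pi i}(\log t)\,\Phi_w'(t)/\Phi_w(t)$ over a fixed contour in $\UH$, and is holomorphic. The bounds on $\im L$ hold because $0<\arg t_a<\pi$.
\end{proof}

The next lemma is a matrix form of Lagrange inversion.

\begin{lemma}\label{lemma:Lagrange}
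For all sufficiently small $w\in\UH$,
\[
L(w)=n\log w+\frac N2\log\det P+\sum_{r\ge1}c_rw^r .
\]
\end{lemma}
\begin{proof}
Take a circle in the right half-plane that encloses the eigenvalues of $P$. By Rouch\'e's theorem, for small $w\in\C$ the function $\lambda\mapsto\det(\lambda I-H(w\lambda^{N/2}))$ has $n$ zeros $\lambda_1,\dots,\lambda_n$ inside the circle, and they tend to the eigenvalues of $P$ as $w\to0$. If $w=iy$ with $y>0$ small, then the points $w\lambda_a^{N/2}$ lie in $\UH$ and are zeros of $\Phi_w$ with the same multiplicities. By Lemma~\ref{lemma:zeros} they are all the zeros, so
\[
L(w)=n\log w+\frac N2\sum_a\log\lambda_a .
\]
The last sum is holomorphic near $w=0$, so the identity extends to all small $w\in\UH$.

For $\lambda$ on the circle and $t$ small, expand
\[
\rho(\lambda,t)=\log\frac{\det(\lambda I-H(t))}{\det(\lambda I-P)}=\sum_{r\ge1}\rho_r(\lambda)t^r .
\]
For $p$ holomorphic in the right half-plane, the argument principle and integration by parts give
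\begin{align*}
\sum_ap(\lambda_a)-\tr p(P)&=-\frac1{2\pi i}\oint\rho(\lambda,w\lambda^{N/2})\,p'(\lambda)\,d\lambda,\\
\tr p(H(t))-\tr p(P)&=-\frac1{2\pi i}\oint\rho(\lambda,t)\,p'(\lambda)\,d\lambda .
\end{align*}
In the first formula take $p(\lambda)=\frac N2\log\lambda$ and extract the coefficient of $w^r$. In the second take $p(\lambda)=\lambda^{Nr/2}/r$ and extract the coefficient of $t^r$, which is $c_r$. Both coefficients equal $-\frac N{4\pi i}\oint\rho_r(\lambda)\lambda^{Nr/2-1}\,d\lambda$.
\end{proof}

\begin{lemma}\label{lemma:moments}
There is an $x_0>0$ such that $G(x)=\sum_{j\ge1}c_{2j}x^j$ for $|x|<x_0$. The function $\xi$ is defined almost everywhere, satisfies $0\le\xi\le n$, and vanishes on $(0,x_0)$. For all integers $j\ge1$,
\begin{equation}\label{eq:moments}
[t^{2j}]\tr\bigl(H(t)^{Nj}\bigr)=2j\int_0^\infty\xi(u)\,u^{-j-1}\,du .
\end{equation}
\end{lemma}
\begin{proof}
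We have $\log w+\overline{\log(-\overline w)}=\log(-x)$ and the $c_r$ are real, so the expansion follows from Lemma~\ref{lemma:Lagrange}. The function $G$ is real on the negative axis, where $-\overline w=w$. For $x\in\UH$,
\[
\im G(x)=\tfrac12\bigl(\im L(w)-\im L(-\overline w)\bigr)+\tfrac n2(\pi-\arg x).
\]
By Lemma~\ref{lemma:zeros}, the first term lies between $-n\pi/2$ and $n\pi/2$. Hence $\im G$ is a bounded harmonic function on $\UH$, and so is the Poisson integral of its boundary values, which exist almost everywhere. These values are $0$ on $(-\infty,x_0)$ and lie in $[0,n\pi]$ on the positive axis. It follows that
\[
G(x)=\int_{x_0}^\infty\Bigl(\frac1{u-x}-\frac1u\Bigr)\xi(u)\,du,
\]
since both sides have the same imaginary part on $\UH$ and vanish at $0$. Comparing coefficients of $x^j$ gives \eqref{eq:moments}.
\end{proof}

At this point the left side of \eqref{eq:pencil} is known to be non-negative, and so is $K(\tau)$. To go further we need a second description of $G$, in terms of the eigenvalues of $H(t)$ for real $t$.

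\begin{lemma}\label{lemma:GU}
For $x\in\C\setminus[0,\infty)$,
\[
G(x)+U(x)=-\frac n2\log(-x)-\frac12\log\det(P^{N-1}Q).
\]
\end{lemma}
\begin{proof}
By the identity theorem we may take $x=-y^2$ and $w=iy$ with $y>0$. The function
\[
\Psi(t)=\frac{\Phi_w(t)}{(\det Q)\prod_a(t-t_a)(t-\overline{t_a})}
\]
is holomorphic on $\UH$, and continuous without zeros on $\UH\cup\R$. By \eqref{eq:infinity} it has a continuous logarithm that is $O(1/|t|)$ at infinity. The denominator is positive on $\R$, so there the imaginary part of this logarithm is $\im\ell_w(t)$, with $\ell_w$ as in \eqref{eq:ell}. Its value at $0$ is $\log(\det P/\det Q)-2\re L(w)$. Integrate $t^{-1}\log\Psi(t)$ around a large half-disc indented at $0$, and take imaginary parts. This gives
\[
\int_\R\im\ell_w(t)\,\frac{dt}t=\pi\Bigl(\log\frac{\det P}{\det Q}-2\re L(w)\Bigr).
\]
Now $(t/w)^{2/N}$ equals $|t|^{2/N}z_-(x)$ for $t>0$, and the complex conjugate of this number for $t<0$. Also $E_h(x)=\frac1\pi\arg(h-z_-(x))$, because $z_+(x)=\overline{z_-(x)}$. So the integral on the left is $2\pi U(x)$, and
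\[
\re L(iy)=\frac12\log\frac{\det P}{\det Q}-U(x).
\]
Substituting into $G(x)=\re L(iy)-\frac n2\log(-x)-\frac N2\log\det P$ proves the lemma.
\end{proof}

\section{Proof of monotonicity of $f$}\label{section:monotone}

We first check that $f$ is well defined and that $\Lambda$ may be moved inside the integral defining $U$.

\begin{lemma}\label{lemma:Fubini}
The integrals defining $f(h)$ converge absolutely for every real $h$, and
\[
\Lambda(U)=\frac12\int_\R\sum_{a=1}^nf(h_a(t))\,\frac{dt}{|t|},
\]
where this integral also converges absolutely.
\end{lemma}
\begin{proof}
Let $\chi(u)=\log\frac{1+u}{|1-u|}$ for $u\ge0$. Since $|z_\pm(x)|=|x|^{-1/N}$,
\begin{equation}\label{eq:majorant}
|\im E_h(x)|=\frac1{2\pi}\left|\log\frac{|h-z_+(x)|}{|h-z_-(x)|}\right|\le\chi\bigl(|h|\,|x|^{1/N}\bigr).
\end{equation}
Consider
\[
T(h)=\int_{\mathcal S}|E_h(\varphi(s))|\,|\kappa(s)|\,|ds|+\int_\delta^\infty\chi\bigl(|h|/z(s)\bigr)\,|\kappa(s)|\,ds,
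\]
with $z(s)>0$ taken on the upper edge. We claim that $T$ is locally bounded on $\R$ and is $O(h^{-1/2})$ as $h\to+\infty$.

On $\mathcal S$, the points $z_\pm(\varphi(s))$ trace smooth arcs with non-vanishing derivative. The singularities of $E_h$ are logarithmic, so the first integral is locally bounded in $h$. It is $O(1/h)$ for large positive $h$. On $[\delta,\infty)$, the function $z$ has two intervals of monotonicity and a positive minimum $z_*$, and $z(s)/s$ is bounded. By \eqref{eq:kappa}, for $h\ne0$ the second integral is at most a constant times
\[
\int_{z_*}^\infty\chi(|h|/z)\,\frac{dz}{z^2}=\frac1{|h|}\int_0^{|h|/z_*}\chi(u)\,du .
\]
This is bounded, and is $O(h^{-1}\log h)$ as $h\to+\infty$. The claim follows, and with it the first assertion.

By the claim and \eqref{eq:growth}, we have $\int_\R\sum_aT(h_a(t))\,dt/|t|<\infty$. Tonelli's theorem then shows that $\int_\R\sum_a\chi(|h_a(t)|/z(s))\,dt/|t|$ is finite for almost every $s>\delta$. For such $s$, let $x\in\UH$ tend to $\varphi(s)$ along the circle $|x|=\varphi(s)$. By \eqref{eq:majorant} and dominated convergence, the boundary value of $\im U$ can be computed under the integral sign. This approach is non-tangential, and $\im U$ is bounded on $\UH$ by Lemmas~\ref{lemma:moments} and~\ref{lemma:GU}, so for almost every $s$ we obtain $\im U(\varphi(s)+i0)$. Fubini's theorem finishes the proof.
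\end{proof}

\begin{lemma}\label{lemma:monotone}
The function $f$ is non-increasing on $\R$.
\end{lemma}
\begin{proof}
Let $\mathcal D=\{s:|s|>\delta\}\setminus[\delta,\infty)$. Its positively oriented boundary $\partial\mathcal D$ comes in from infinity along the lower edge of the slit, goes clockwise around $|s|=\delta$, and returns along the upper edge. By \eqref{eq:zpm}, the image $z(\partial\mathcal D)$ lies in the closed lower half-plane. Therefore
\[
F(h)=-\frac1{2\pi}\int_{\partial\mathcal D}\log(h-z(s))\,\kappa(s)\,ds
\]
is holomorphic for $h\in\UH$.

Let $h$ be real. In the definition of $f(h)$, replace the term containing $z_+$ by its complex conjugate, which does not change the real part. By \eqref{eq:zpm} and $\kappa(\overline s)=\overline{\kappa(s)}$, this term becomes an integral over the lower half of $\partial\mathcal D$, and we get
\[
f(h)=-\frac1{2\pi}\re\int_{\partial\mathcal D}\log(h-z(s))\,\kappa(s)\,ds .
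\]
(On the two edges $\kappa(s)\,ds$ is real, so only $\log|h-z(s)|$ matters there.) For $0<\varepsilon<1$ and $\im z\le0$ we have $|h-z|\le|h+i\varepsilon-z|\le|h-z|+1$. Dominated convergence thus gives
\[
f(h)=\lim_{\varepsilon\downarrow0}\re F(h+i\varepsilon).
\]
It now suffices to show that $\re F'\le0$ on $\UH$.

Fix $h\in\UH$. Along $\partial\mathcal D$, the point $h-z(s)$ stays in $\UH$, and its argument goes from $\pi-2\pi/N$ to $\pi$. Along a large circle $z(s)\sim s^{1-1/N}$, so the argument increases by a further $2\pi(1-1/N)$ in the limit. Hence $z(s)=h$ has exactly one solution $s_0\in\mathcal D$, and it is simple. By \eqref{eq:kappa}, the function $\kappa(s)/(h-z(s))$ has residue $N/(hs_0)$ at $s_0$ and residue $N/h$ at $-1$. It has no other poles in $\mathcal D$. Since $h=(1+s_0)s_0^{-1/N}$, the residue theorem gives
\begin{equation}\label{eq:Fprime}
F'(h)=-\frac{iN}h\Bigl(1+\frac1{s_0}\Bigr)=-iN\,s_0^{1/N-1}.
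\end{equation}
With $\psi=\arg s_0\in(0,2\pi)$, this says
\[
\re F'(h)=-N|s_0|^{1/N-1}\sin\bigl((1-1/N)\psi\bigr).
\]
Suppose that $(1-1/N)\psi\ge\pi$. Then $s_0$ lies in the open lower half-plane, so $\psi-2\pi<\arg(1+s_0)<0$. The number $\arg(1+s_0)-\psi/N$ is an argument of $z(s_0)$, and it lies strictly between $(1-1/N)\psi-2\pi\ge-\pi$ and $0$. This contradicts $z(s_0)=h\in\UH$. So $0<(1-1/N)\psi<\pi$, and $\re F'(h)<0$.
\end{proof}

\section{Proof of the lower bound}\label{section:bound}

\subsection{The sum rule}

Let $\gamma_1,\dots,\gamma_n>0$ be the eigenvalues of $P^{N-1}Q$, and put
\[
R=[t^2]\tr\bigl((P+tJ)^N\bigr).
\]
Expanding to second order in $t$ shows that
\begin{equation}\label{eq:c2}
2c_2=R+N\sum_a\gamma_a .
\end{equation}
In a basis where $P$ is diagonal with entries $p_a$, the standard formula for the second derivative of a trace function gives
\begin{equation}\label{eq:R}
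R=\frac N2\sum_{a,b}\frac{p_a^{N-1}-p_b^{N-1}}{p_a-p_b}\,|J_{ab}|^2\ \ge\ \frac N2\tr(P^{N-2}J^2).
\end{equation}
Here the quotient is a derivative when $p_a=p_b$, and we used that it is at least $\max(p_a,p_b)^{N-2}$.

\begin{lemma}\label{lemma:sumrule}
Suppose $\delta$ is so small that $|\varphi(s)|<x_0$ for $|s|\le\delta$. There is a constant $C$, depending only on $N$ and $\delta$, such that
\[
K(1)+\frac1{2\pi}\int_\R\sum_{a=1}^nf(h_a(t))\,\frac{dt}{|t|}=\frac R2+\frac N2\sum_{a=1}^n(\gamma_a-\log\gamma_a)+nC .
\]
\end{lemma}
\begin{proof}
We apply $\Lambda$ to the identity in Lemma~\ref{lemma:GU}. If a function is meromorphic near $|s|\le\delta$, is real on the real axis, and has its only pole at $0$, then the imaginary part of its integral over $\mathcal S$ is $-\pi$ times its residue. The residue of $\kappa$ at $0$ is $-N$, so $\Lambda(1)=\pi N$. The residue of $G(\varphi(s))\kappa(s)$ is $c_2$, so
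\[
\Lambda(G)=-\pi c_2+\pi\int_\delta^\infty\xi(\varphi(s))\,\kappa(s)\,ds .
\]
By \eqref{eq:kappa}, the last integrand is $s^{-1}\frac d{ds}\Xi(\varphi(s))$. The function $\Xi(\varphi(s))$ vanishes for $s\le\delta$ and for large $s$. Integration by parts therefore turns the integral into $K(1)$. Using Lemma~\ref{lemma:Fubini} for $\Lambda(U)$, we obtain
\[
-\pi c_2+\pi K(1)+\frac12\int_\R\sum_af(h_a(t))\,\frac{dt}{|t|}=-\frac n2\Lambda\bigl(\log(-x)\bigr)-\frac{\pi N}2\sum_a\log\gamma_a .
\]
Divide by $\pi$ and use \eqref{eq:c2}.
\end{proof}

\subsection{Truncation of $Q$}

Let $g(u)=u-1-\log u$ for $u\ge1$, and $g(u)=0$ for $0<u<1$. Define
\[
D(\tau)=K(\tau)-\frac N2\sum_{a=1}^ng(\gamma_a/\tau).
\]

\begin{lemma}\label{lemma:truncation}
For every $\tau>0$ we have $D(\tau)\ge0$.
\end{lemma}
\begin{proof}
Replacing $H(t)$ by $H(t/\sqrt\tau)$ replaces $c_{2j}$ by $\tau^{-j}c_{2j}$, and hence $G(x)$ by $G(x/\tau)$. It therefore replaces $K(1)$ by $K(\tau)$, and $\gamma_a$ by $\gamma_a/\tau$. So we may assume $\tau=1$.

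The matrix $X=P^{(N-1)/2}QP^{(N-1)/2}$ has eigenvalues $\gamma_a$. Using the functional calculus of $X$, put
\[
\widetilde Q=P^{-(N-1)/2}\min(X,1)\,P^{-(N-1)/2}.
\]
Then $\widetilde Q$ is positive definite and $Q-\widetilde Q$ is positive semidefinite. We mark with a tilde the quantities that belong to $P+tJ+t^2\widetilde Q$. Thus $\widetilde\gamma_a=\min(\gamma_a,1)$ and $\widetilde R=R$. Weyl's monotonicity of eigenvalues gives $\widetilde h_a(t)\le h_a(t)$, so $f(\widetilde h_a(t))\ge f(h_a(t))$ by Lemma~\ref{lemma:monotone}. Apply Lemma~\ref{lemma:sumrule} to both pencils with the same small $\delta$, and subtract:
\[
K(1)-\widetilde K(1)=\frac N2\sum_ag(\gamma_a)+\frac1{2\pi}\int_\R\sum_a\bigl(f(\widetilde h_a(t))-f(h_a(t))\bigr)\frac{dt}{|t|}\ \ge\ \frac N2\sum_ag(\gamma_a).
\]
Finally, $\widetilde K(1)\ge0$ because $\widetilde\xi\ge0$.
\end{proof}

For real $\sigma\ge1$, put
\[
\mu(\sigma)=\int_0^\infty\xi(u)\,u^{-\sigma-1}\,du,\qquad
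\Delta(\sigma)=2\sigma\binom{N\sigma}\sigma^{-1}\mu(\sigma)-\sum_{a=1}^n\gamma_a^\sigma .
\]

\begin{lemma}\label{lemma:Mellin}
We have $\Delta(1)=R/N\ge0$, and for $\sigma>1$,
\begin{equation}\label{eq:Mellin}
\Delta(\sigma)=\frac{2\sigma^2(\sigma-1)}N\int_0^\infty D(\tau)\,\tau^{\sigma-1}\,d\tau\ \ge\ 0 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:moments} we have $\mu(1)=c_2$, so the first assertion follows from \eqref{eq:c2} and \eqref{eq:R}. Let $\sigma>1$. For $v>0$, Tonelli's theorem gives $\int_0^\infty\Xi(v/\tau)\tau^{\sigma-1}\,d\tau=v^\sigma\mu(\sigma)/\sigma$. By the Beta integral,
\[
\int_0^\infty K(\tau)\,\tau^{\sigma-1}\,d\tau=\frac{\mu(\sigma)}\sigma\int_0^\infty\frac{s^{\sigma-2}\,ds}{(1+s)^{N\sigma}}
=\frac{\mu(\sigma)}\sigma\cdot\frac{\Gamma(\sigma-1)\Gamma(N\sigma-\sigma+1)}{\Gamma(N\sigma)}
=\frac{N\mu(\sigma)}{\sigma(\sigma-1)}\binom{N\sigma}\sigma^{-1}.
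\]
On the other hand,
\[
\int_0^\infty g(\gamma/\tau)\,\tau^{\sigma-1}\,d\tau=\gamma^\sigma\Bigl(\frac1{\sigma-1}-\frac1\sigma-\frac1{\sigma^2}\Bigr)=\frac{\gamma^\sigma}{\sigma^2(\sigma-1)} .
\]
These two formulas give the identity in \eqref{eq:Mellin}, and Lemma~\ref{lemma:truncation} gives the sign.
\end{proof}

\subsection{Proofs of the theorems}\label{section:proofs}

\begin{proof}[Proof of Theorem~\ref{theorem:pencil}]
Take $N=M/j\ge2$. If $P$ and $Q$ are positive definite, then by \eqref{eq:moments} the left side of \eqref{eq:pencil} exceeds the right side by $\binom Mj\Delta(j)$. This is non-negative by Lemma~\ref{lemma:Mellin}. In general, we apply this case to $P+\varepsilon I$ and $Q+\varepsilon I$ and let $\varepsilon\downarrow0$. Both sides of \eqref{eq:pencil} converge if $M$ is an integer or $P$ is positive definite.

Now suppose that equality holds. We use a subscript $\varepsilon\in(0,1]$ for the perturbed pencil. Then $\Delta_\varepsilon(j)\to0$, and we claim that $\Delta_\varepsilon(1)\to0$. There is nothing to prove if $j=1$, so let $j\ge2$.

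The numbers $\mu_\varepsilon(j)$ and the eigenvalues $\gamma_{a,\varepsilon}$ are bounded. For $1\le\sigma\le3/2$, the function $(1+|\log u|)u^{-\sigma-1}$ is at most a constant times $u^{-j-1}$ on $(0,1]$, and it has bounded integral over $[1,\infty)$. Since $0\le\xi_\varepsilon\le n$, both $\mu_\varepsilon$ and $\mu_\varepsilon'$ are bounded on $[1,3/2]$ independently of $\varepsilon$. So the functions $\Delta_\varepsilon$ are uniformly bounded and uniformly Lipschitz there.

Let $I_\varepsilon(\sigma)$ be the integral in \eqref{eq:Mellin}. Because $D_\varepsilon\ge0$, H\"older's inequality gives, for $1<\sigma'<\sigma\le3/2$,
\[
I_\varepsilon(\sigma)\le I_\varepsilon(\sigma')^{1-\theta}I_\varepsilon(j)^\theta,\qquad\theta=\frac{\sigma-\sigma'}{j-\sigma'}\in(0,1).
\]
The first factor is bounded and the second tends to $0$. Thus $\Delta_\varepsilon(\sigma)\to0$ for each $\sigma\in(1,3/2]$, and the uniform Lipschitz bound proves the claim.

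By Lemma~\ref{lemma:Mellin} and \eqref{eq:R}, we conclude that $\tr((P+\varepsilon I)^{N-2}J^2)\to0$. If $N=2$ this gives $J=0$, and if $N>2$ it gives $P^{(N-2)/2}J=0$. In both cases $PJ=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Apply Theorem~\ref{theorem:pencil} with
\[
P=A^2,\qquad J=AB+BA,\qquad Q=B^2,\qquad M=m/2,\qquad j=r/2 .
\]
Since $\tr((|A|^{2(m-r)/r}B^2)^{r/2})=\||A|^{(m-r)/r}B\|_r^r$, we obtain \eqref{eq:main}.

If equality holds, then $A^2J=0$. In a basis where $A$ is diagonal with entries $a_i$, we have $J_{ik}=(a_i+a_k)B_{ik}$. This entry vanishes if $a_i\ne0$. It vanishes if $a_k\ne0$, as $J$ is Hermitian, and it plainly vanishes if $a_i=a_k=0$. So $AB+BA=0$.

Conversely, if $AB+BA=0$, then $(A+tB)^2=A^2+t^2B^2$, and $A^2$ commutes with $B^2$. Both sides of \eqref{eq:main} then equal $\binom{m/2}{r/2}\tr(A^{m-r}B^r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:singular}]
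By symmetry we may assume $r\le m/2$. Write $s_1(X)\ge\dots\ge s_n(X)$ for the singular values of $X$. We use two standard consequences of the log-majorization theorems of Gel'fand--Naimark and Horn (see~\cite[Chapters III and IV]{Bhatia}):
\[
\|XY\|_r^r\ge\sum_is_i(X)^r\,s_{n+1-i}(Y)^r,\qquad|\tr(X_1\cdots X_m)|\le\sum_is_i(X_1)\cdots s_i(X_m).
\]
The first, together with \eqref{eq:main}, gives the lower bound. The second, applied to each of the $\binom mr$ words in the coefficient, gives the upper bound.

Diagonal matrices attain the upper bound. If the singular values occur in pairs, the lower bound is attained by the anticommuting matrices
\[
A=\bigoplus_{i=1}^{n/2}\alpha_{2i}\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
B=\bigoplus_{i=1}^{n/2}\beta_{n+1-2i}\begin{bmatrix}0&1\\1&0\end{bmatrix}.\qedhere
\]
\end{proof}

\subsection{Remarks}

One might try to prove Theorem~\ref{theorem:main} by first discarding the anticommutator and then working with the positive matrices $A^2$ and $B^2$. One might also hope to replace the right side of \eqref{eq:main} by a multiple of $\tr(A^{m-r}B^r)$, which agrees with it up to the constant when $r=2$. Neither is possible, even with a loss in the constant.

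\begin{proposition}\label{prop:example}
Let $m$ and $r$ be even with $6\le r\le m-6$, and let
\[
A=\begin{bmatrix}1&0&\varepsilon\\0&0&\varepsilon\\\varepsilon&\varepsilon&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&0&-\varepsilon\\0&1&-\varepsilon\\-\varepsilon&-\varepsilon&0\end{bmatrix}.
\]
As $\varepsilon\to0$, we have $[t^r]\tr((A+tB)^m)=O(\varepsilon^6)$, whereas
\[
[t^r]\tr\bigl((A^2+t^2B^2)^{m/2}\bigr)=\frac m2\varepsilon^4+O(\varepsilon^6),\qquad\tr(A^{m-r}B^r)\ge\varepsilon^4+O(\varepsilon^6).
\]
\end{proposition}
\begin{proof}
The first coefficient is $m$ times the coefficient of $x^{m-r}y^r$ in $-\log\det(I-xA-yB)$. With $u=1-x$ and $v=1-y$, the determinant is $uv-\varepsilon^2(u-v)^2(u+v)$. So for $k\ge1$, the term of order $\varepsilon^{2k}$ in the logarithm is a combination of monomials $u^av^b$ with $a+b=k$ and $a,b\le2k$. One of $a$ and $b$ is non-negative, so each such monomial is a polynomial of degree at most $2k$ in $x$ or in $y$. Hence the orders $\varepsilon^2$ and $\varepsilon^4$ contribute nothing. Neither does the constant order $-\log u-\log v$.

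For the second coefficient, we need the coefficient of $x^{(m-r)/2}y^{r/2}$ in $-\log\det(I-xA^2-yB^2)$. Both exponents are at least $3$. The last diagonal entry of this matrix is $d=1-2\varepsilon^2(x+y)$, and its Schur complement is
\[
\begin{bmatrix}u-\varepsilon^2(x+y+x^2/d)&-\varepsilon^2(x+y-xy/d)\\-\varepsilon^2(x+y-xy/d)&v-\varepsilon^2(x+y+y^2/d)\end{bmatrix}.
\]
Through order $\varepsilon^4$, the logarithms of $d$ and of the two diagonal entries each have degree at most $2$ in one of the variables. Since $x+y-xy=1-uv$, the remaining term is $\varepsilon^4(1-uv)^2/(uv)+O(\varepsilon^6)$. The required coefficient of $(1-uv)^2/(uv)$ is $1$, and we multiply by $m/2$.

Finally, $A$ and $B$ each have an eigenvalue $1+O(\varepsilon^2)$, with eigenvectors $(1,\varepsilon^2+O(\varepsilon^4),\varepsilon+O(\varepsilon^3))$ and $(\varepsilon^2+O(\varepsilon^4),1,-\varepsilon+O(\varepsilon^3))$. Their inner product is $\varepsilon^2+O(\varepsilon^4)$. As $A^{m-r}$ and $B^r$ are positive semidefinite, the last estimate follows.
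\end{proof}

Real values of $M$ in Theorem~\ref{theorem:pencil} give a statement about Schatten norms. If $A$ is invertible, $r\geq2$ is even, and $m\ge2r$ is any real number, then
\[
\frac{d^r}{dt^r}\Big|_{t=0}\|A+tB\|_m^m\ \ge\ r!\binom{m/2}{r/2}\bigl\||A|^{(m-r)/r}B\bigr\|_r^r .
\]
Taking $J=0$ instead gives H\"agele's inequality for $M\ge2j$.

We do not claim that the difference of the two sides of \eqref{eq:main} is a sum of squares. For $(m,r)=(8,4)$ it is not a sum of traces of Hermitian squares in $A$ and $B$: otherwise the coefficient itself would be one, contrary to~\cite[Proposition 3.8]{Collins}. When $r$ does not divide $m$, the right side of \eqref{eq:main} is in general not a polynomial in the entries of $A$. We leave open whether it can then be replaced, with the same constant, by $\|Y\|_2^2$ for a word $Y$ with integer exponents.

\end{document}
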